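# ETH lower bounds and matching algorithms for the threshold Distance Critical Node Problem over graphs with bounded tree-width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Distance Critical Node Problem with unit pair weights and a threshold distance function: nodes are deleted within a budget so as to minimise the number of pairs at distance at most $l$. Let $l\ge2$ and $b=l+1-\lfloor l/4\rfloor-\lceil l/4\rceil\approx l/2$. For fixed $l$ and $t$, we solve the problem over graphs of tree-width $t$ in time $\mathcal O(n^{20tb^t})$. Under the Exponential Time Hypothesis (ETH), we prove that the exponent must be $\Omega(b^t)$, even with unit edge weights and cancellation costs. Under ETH, the known exponents $\mathcal O(l)$ for trees and $\mathcal O(l^2)$ for edge-weighted series-parallel graphs are therefore optimal up to constant factors. Under the same hypothesis, for every fixed $l\ge2$ the optimal exponent is $\Theta(tb^t)$ if $l\equiv1\pmod4$ and $\Theta(b^t)$ otherwise.

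**Keywords:** Critical Node Problem, Shortest paths, Tree-width, Dynamic Programming, Exponential Time Hypothesis.

## 1 Introduction

The Critical Node Problem (CNP) asks for a set of nodes whose deletion leaves as few connected pairs as possible [3]. With unit pair weights it is polynomial over trees [8] and solvable in time $n^{\mathcal O(t)}$ over graphs of tree-width $t$ [1]. It is W[1]-hard with respect to $t$ [12] and to more restrictive parameters [14].

In the Distance Critical Node Problem (D-CNP) of [16], each pair contributes according to its distance in the remaining graph. We study the threshold function, called *Class 1* in [2], for which exact methods are developed in [15]. We are given an undirected graph $G=(V,E)$ with $n$ nodes, positive integer edge weights, positive integer cancellation costs $k_i$ and a budget $K$. Two nodes are *close* if their distance is at most $l$. The problem is

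$$\min\Big\{\Phi(S): S\subseteq V,\ \sum_{i\in S}k_i\le K\Big\},\qquad \Phi(S)=\text{number of close pairs in }G-S. \tag{1}$$

Pair weights are equal to 1 throughout. An instance is a *unit instance* if all edge weights and cancellation costs are also 1.

The closest work is that of Aringhieri, Grosso, Hosteins and Scatamacchia [2]. For fixed $l$, they give algorithms with running times $\mathcal O(n^{2l+7})$ over trees and $\mathcal O(n^{2(l+2)(2l+3)+4})$ over series-parallel graphs. They observe that these exponents are prohibitive, and ask whether their results extend to bounded tree-width. W[1]-hardness in the tree-width is known for the inverse distance function (see [11]), but we know of no published lower bound that matches these exponents.

Let $e(l,t)$ be the infimum of the numbers $\gamma\ge1$ such that (1) has a deterministic $\mathcal O(n^\gamma)$ algorithm over graphs of tree-width at most $t$. Additions and comparisons of input numbers count as single steps. Let $e_1(l,t)\le e(l,t)$ be the same quantity for unit instances. We assume $l\ge2$ and $t\ge1$, and put

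$$b=l+1-\lfloor l/4\rfloor-\lceil l/4\rceil. \tag{2}$$

For $l=4q,\,4q+1,\,4q+2,\,4q+3$ this gives $b=2q+1,\,2q+1,\,2q+2,\,2q+3$ respectively. We prove that

$$c\,b^t\le e_1(l,t)\le e(l,t)\le 20\,t\,b^t,$$

where the first inequality assumes ETH and $c>0$ is an absolute constant. The quadratic exponent for series-parallel graphs thus belongs to the problem, and not only to the recursion of [2]. We also show, under ETH, that for fixed $l$ the factor $t$ is necessary exactly when $l\equiv1\pmod 4$.

Running times of a related shape are known for other problems. Under ETH, Graph Colouring needs an exponent that is exponential in the clique-width [9], and Metric Dimension needs time doubly exponential in the tree-width even for bounded diameter [10]. Here ETH determines the exact base $b$, which is about half the number of distances a direct recursion would record.

We use three ideas from earlier work. Controlling a dynamic program by the rank of a matrix comes from [5]. Encoding unary numbers by sets of nodes, with much larger sets restricting the useful deletions, is done for the CNP in [14]. Distinguishing many nodes by their neighbourhoods in a small separator is central to [10].

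Constants hidden in running times and instance sizes may depend on $l$ and $t$. Section 2 gives the algorithm. Section 3 constructs the hard instances, and Section 4 derives the lower bounds. Section 5 concludes.

## 2 D-CNP over graphs with bounded tree-width

In this section every distance above $l$, including $\infty$, is replaced by $l+1$. The triangle inequality still holds.

### 2.1 Distance profiles on a separator

Let $Y=\{1,\dots,s\}$ be a set of nodes with distance matrix $D$. The *profile* of a node outside $Y$ is the vector $a\in\{1,\dots,l+1\}^s$ of its distances to $Y$. It satisfies

$$|a_j-D_{ij}|\le a_i\qquad\text{for all } i\ne j. \tag{3}$$

We call every vector of $\{1,\dots,l+1\}^s$ satisfying (3) *compatible* with $D$. Define a symmetric 0/1 matrix $M_D$, indexed by the compatible vectors, by

$$M_D(a,a')=1\iff a_j+a'_j\le l\text{ for some }j.$$

Two nodes separated by $Y$ are close exactly when their profiles give an entry 1. For $s=0$ the matrix is zero.

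**Lemma 1:** The rank of $M_D$ is at most $4(b^s+sb^{s-1})$. If $l\not\equiv1\pmod4$, it is also at most $lb^s$.

*Proof.* For a pair $(a,a')$, let $\mu$ be the smallest of its $2s$ coordinates, and let $i$ be the first index at which $a$ or $a'$ equals $\mu$. Non-zero entries have $1\le\mu\le l/2$.

Fix such a $\mu$ and an index $i$. Let $\mathcal B$ be the set of compatible vectors with $a_j\ge\mu+1$ for $j<i$ and $a_j\ge\mu$ for $j\ge i$. Let $\mathcal A=\{a\in\mathcal B:a_i=\mu\}$. The pairs associated with $(\mu,i)$ form the disjoint blocks $\mathcal A\times\mathcal B$ and $(\mathcal B\setminus\mathcal A)\times\mathcal A$. The second is the transpose of a submatrix of the first.

In the first block, row $a$ is determined by the numbers $\min\{a_j,l-\mu\}$ for $j<i$ and $\min\{a_j,l+1-\mu\}$ for $j>i$, because of the lower bounds on $a'_j$. By (3), each $a_j$ also takes at most $2\mu+1$ values. The block therefore has at most $\alpha_\mu^{i-1}\beta_\mu^{s-i}$ distinct rows, where

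$$\alpha_\mu=\min\{2\mu+1,\max\{1,l-2\mu\}\},\qquad \beta_\mu=\min\{2\mu+1,\,l+2-2\mu\}.$$

Summing over the blocks gives

$$\operatorname{rank}M_D\le2\sum_{\mu=1}^{\lfloor l/2\rfloor}\sum_{i=1}^s\alpha_\mu^{i-1}\beta_\mu^{s-i}. \tag{4}$$

We have $\alpha_\mu\le\beta_\mu\le b$: use the first term of $\beta_\mu$ when $\mu\le\lfloor l/4\rfloor$ and the second otherwise. Each value of $\beta_\mu$ occurs for at most two values of $\mu$. Hence (4) is at most

$$4s\sum_{\beta=1}^b\beta^{s-1}\le4(b^s+sb^{s-1}).$$

If $l\not\equiv1\pmod4$, then $\alpha_\mu\le(l+1)/2<b$. Each inner sum in (4) is then at most $\sum_{i=1}^s(b-1)^{i-1}b^{s-i}\le b^s$. □

We write $R(s)$ for the best applicable bound of Lemma 1. It increases with $s$.

### 2.2 Dynamic Programming algorithm

For $U\subseteq V$, let $\partial U$ be the set of nodes outside $U$ with a neighbour in $U$. A family $\mathcal F$ of subsets of $U$ *represents* $U$ if, for every $S\subseteq V$, there is $F\in\mathcal F$ such that $(S\setminus U)\cup F$ has the same objective value as $S$ and no larger cancellation cost.

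If $\mathcal F$ and $\mathcal F'$ represent disjoint sets $U$ and $U'$, their *product* $\{F\cup F':F\in\mathcal F,\,F'\in\mathcal F'\}$ represents $U\cup U'$, since the two replacements can be made in turn. A family representing $V$ contains an optimal solution.

**Lemma 2:** Let $|\partial U|\le s\le t+1$. A family $\mathcal F$ representing $U$ can be reduced, in time $\mathcal O(|\mathcal F|n^3)$, to a representing family of size $\mathcal O(n^{R(s)+2})$.

*Proof.* A *context* is a set $Y\subseteq\partial U$ together with a number $\delta_{ij}\in\{1,\dots,l+1\}$ for each pair in $Y$. There are $\mathcal O(1)$ contexts. Given a context and $F\in\mathcal F$, form $H$ from $G[(U\setminus F)\cup Y]$ by adding an edge of weight $\delta_{ij}$ for each pair in $Y$. The *signature* of $F$ consists of:

1. the distance matrix $D$ of $Y$ in $H$;
2. the number of close pairs in $H$;
3. the vector $M_D\zeta$, where $\zeta_a$ is the number of nodes of $U\setminus F$ with profile $a$ in $H$.

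The entries of $M_D\zeta$ lie in $\{0,\dots,n\}$, and those indexed by a row basis of $M_D$ determine the others. There are thus $\mathcal O(n^{R(s)+2})$ signatures. For each context and signature, keep one set of minimum cancellation cost. This takes the stated time.

To prove correctness, it suffices to consider a set $S$ with $F=S\cap U\in\mathcal F$. Let $d_0$ denote distance in $G-(S\cup U)$, and take the context $Y=\partial U\setminus S$, $\delta_{ij}=d_0(i,j)$. Distances in $H$ then agree with those in $G-S$. Let $F'$ be the retained set with the signature of $F$. We compare $S$ with $(S\setminus U)\cup F'$, which gives the same context.

The number of close pairs inside $U\cup Y$ is unchanged, by item 2. For surviving nodes $v,v'\notin U\cup Y$, the distances from $v$ to $j\in Y$ and from $v$ to $v'$ are the truncations of

$$\min_{i\in Y}\{d_0(v,i)+D_{ij}\}\quad\text{and}\quad\min\Big\{d_0(v,v'),\ \min_{i,j\in Y}\{d_0(v,i)+D_{ij}+d_0(j,v')\}\Big\}.$$

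They are unchanged, by item 1. Finally, the number of nodes of $U$ close to $v$ is the entry of item 3 indexed by the profile of $v$. The two objective values are therefore equal. □

Compute a nice tree decomposition of width at most $t$ with an empty root bag [4, 7]. Every node of $G$ is forgotten exactly once. Declare $v$ an ancestor of $w$ when $v$ is forgotten above $w$. This defines a rooted forest on $V$ in which adjacent nodes of $G$ are comparable.

Let $U_v$ consist of $v$ and its descendants. The set $\partial U_v$ lies in the bag left after forgetting $v$, so $|\partial U_v|\le t$. Each child $w$ of $v$ satisfies $\partial U_w\subseteq X_v:=\partial U_v\cup\{v\}$. Working upwards, we can represent $U_v$ in either of two ways.

* Take the product of the children's families one at a time, reducing after each step with $s=t+1$.
* Split the children into at most $t+1$ groups, so that the boundaries in each group lie in a common subset of $X_v$ of size at most $t$. Process each group as above with $s=t$, and then take the product over the groups.

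In both cases, finish by taking the product with $\{\emptyset,\{v\}\}$ and reducing with $s=t$. The trees of the forest have empty boundaries and are combined one at a time.

**Proposition 1:** For fixed $l$ and $t$, problem (1) is solvable in time $\mathcal O(n^{20tb^t})$ over graphs of tree-width at most $t$. If $l\not\equiv1\pmod4$, then also $e(l,t)\le2lb^{t+1}+8$.

*Proof.* There are $\mathcal O(n)$ reductions. The two methods therefore have exponents at most

$$2R(t+1)+8\qquad\text{and}\qquad(t+1)(R(t)+2)+4.$$

If $t>b$, use the first with $R(t+1)\le8tb^t$. If $t\le b$, use the second with $R(t)\le8b^t$. Either exponent is at most $20tb^t$. The last claim follows from the first method and $R(t+1)\le lb^{t+1}$. □

## 3 Hard instances with unit weights and costs

Our graphs consist of an even number $m\ge4$ of *gadgets*, which share a few nodes called *hubs* and are otherwise disjoint. Each gadget encodes a binary choice.

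### 3.1 Common elements

To join a set $X$ of new, pairwise non-adjacent nodes to a node $v$ by a *leg of length* $\rho\ge1$, add a new path of $\rho-1$ edges starting at $v$ and make all of $X$ adjacent to its last node.

We will use the following *leg observation*. If $X$ has legs to $q$ nodes lying in one bag of a tree decomposition, then $X$ and its legs can be added using bags of size at most $q+1$. Indeed, advance along the legs one node at a time, and finish with one bag for each node of $X$.

Each construction specifies disjoint sets $L$ and $L^*$ of *types*, both of size $r$. Gadget $i$ contains three elements.

* **Sites.** For each type $a$ there is a set of $p^i_a\ge1$ *counting nodes*, called a site. The total $\sum_ap^i_a$ is the same in all gadgets.
* **A lock.** Certain nodes $\sigma_1,\dots,\sigma_N$ are *switches*, with $N=1$ or $N\ge3$. No two switches of the graph are adjacent. The *links* are the sets $\{\sigma_k,\sigma_{k+1}\}$, with indices modulo $N$; for $N=1$ the only link is $\{\sigma_1\}$. Each link has four *bundles* of $W$ new nodes. Each bundle is joined to each switch of its link by a leg of length $h=\lfloor l/2\rfloor$.
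* **A counterweight.** A set of $y_i\ge1$ new nodes is joined to $\sigma_1$ by a leg of length $l$.

Nodes in bundles are *heavy* and all other nodes are *light*. With $n_0$ the number of light nodes, we set

$$W=6n_0^2,\qquad K=mN/2.$$

A vector $x\in\{0,1\}^m$ is *balanced* if $\sum_ix_i=m/2$. Its *canonical solution* $S_x$ consists of all switches of the gadgets with $x_i=0$.

**Lemma 3:** All canonical solutions leave the same number of close pairs of heavy nodes, and every optimal solution is canonical.

*Proof.* A path between different bundles traverses a leg of each. If it contains two different switches, its length is at least $2h+2>l$. So surviving nodes of different bundles are close exactly when they have intact legs to a common surviving switch. Surviving nodes of the same bundle are close exactly when one of their neighbours survives.

Let a feasible set $S$ contain $j$ switches and $j'$ whole links. Then $j'\le j$, with equality exactly when $S$ contains all or none of the switches of each lock. Deleting these switches destroys $j\gamma_1+j'\gamma_2$ close heavy pairs, where

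$$\gamma_1=\begin{cases}16W^2&N\ge3,\\0&N=1,\end{cases}\qquad
\gamma_2=\begin{cases}6W^2&h\ge2,\\6W^2+4\binom W2&h=1.\end{cases}$$

Each further deletion affects only heavy pairs meeting one particular bundle. It destroys at most $12W^2$ of them if $N\ge3$, and at most $4W^2$ if $N=1$. Both numbers are at most $\gamma_1+\gamma_2-W^2$.

Thus canonical solutions, which are those with $j'=j=K$, destroy exactly $K(\gamma_1+\gamma_2)$ close heavy pairs. Every other feasible solution destroys at least $W^2$ fewer. This loss cannot be recovered, since the number of pairs containing a light node is at most $n_0(n_0+4mNW)\le5n_0^2W<W^2$. □

### 3.2 Case with $l\ge4$

The hubs are $z_0,\dots,z_s$. A type is a vector $a=(a_0,\dots,a_s)$ of positive integers. We put $L^*=\{a^*:a\in L\}$, where

$$a_0^*=l-2-a_0,\qquad a_j^*=l+1-a_j\quad(j\ge1).$$

A site of type $a$ is joined to $z_j$ by a leg of length $a_j$ for each $j\ge1$, and to one switch of its gadget by a leg of length $a_0$. Every switch is adjacent to $z_0$.

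Let $P=\{\lceil l/4\rceil,\dots,l-\lfloor l/4\rfloor\}$. Then $|P|=b$, and every $\rho\in P$ satisfies

$$\rho\ge l/4,\qquad l+1-\rho>l/4. \tag{5}$$

**Construction I** ($l\ge20$, $t\ge1$). Take $s=t-1$ and $N=1$. The set $L$ consists of the vectors with $l/2\le a_0<3l/4-2$ and $a_1,\dots,a_s\in P$. There are $\lfloor l/2\rfloor-2-\lfloor l/4\rfloor\ge l/8$ choices of $a_0$, so $r\ge b^t/8$.

**Construction II** ($l\ge4$, $t\ge6$). Take $s=t-3$ and give each site its own switch, so that $N=2r$. The set $L$ consists of the vectors with $a_0=\lceil l/2\rceil-1$, $a_1=\lceil l/4\rceil$ and $a_2,\dots,a_s\in P$. Thus $r=b^{t-4}$.

**Construction III** ($l\ge5$, $l\equiv1\pmod4$, $t\ge6$). Proceed as in Construction II, except that exactly one of $a_2,\dots,a_s$ equals $\lfloor l/4\rfloor$ and the others lie in $P$. Thus $r=(t-4)b^{t-5}$.

**Lemma 4:** Constructions I–III have tree-width at most $t$. In $G-S_x$, let $u,u'$ be counting nodes of different gadgets $i,i'$.

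(i) If both types lie in $L$, whether $u$ and $u'$ are close does not depend on $x$.

(ii) If the types are $a$ and $(a')^*$, with $a,a'\in L$, then $u$ and $u'$ are close exactly when either $a_j<a'_j$ for some $j\ge1$, or $x_i=x_{i'}=1$ and $a_0\le a'_0$.

*Proof.* In Construction I, start each gadget with the bag $\{z_0,\dots,z_s,\sigma_1\}$. In the other two, start with the path of bags $\{z_0,\dots,z_s,\sigma_1,\sigma_k,\sigma_{k+1}\}$. These bags have at most $t+1$ nodes. Add sites, bundles and counterweights by the leg observation, and connect the gadgets through a bag containing the hubs.

Consider a shortest $u$–$u'$ path, and suppose its length is at most $l$. It contains no heavy node, since heavy nodes are at distance at least $h+1$ from both ends. It therefore consists of legs of sites and edges at $z_0$, and it meets each site at most once. If it meets no third site, it goes directly through some $z_j$ with $j\ge1$, or through two switches and $z_0$. These direct routes give the conditions in (ii).

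Otherwise the path contains four distinct legs: one at each end and two at a third site. In Constructions II and III, a leg to a switch must be continued by the edge to $z_0$. We include this edge in the leg, whose length becomes at least $\lfloor l/2\rfloor$. In all three constructions, legs to switches are then longer than $l/4$.

In Constructions I and II, (5) shows that all legs have length at least $l/4$, and that those of sites with type in $L^*$ are strictly longer. In case (ii), the four legs thus have total length above $l$. In Construction III, write $l=4q+1$. All legs have length at least $q+1$, except for one leg of length $q$ at each site with type in $L$. The total in case (ii) is at least $4(q+1)-2>l$. This proves (ii).

For (i), in Constructions II and III the nodes are always close through $z_1$. In Construction I, the direct route through $z_0$ has length at least $l+2$. Any other route through a switch has at least four legs, one of them longer than $l/4$. Hence no shortest path of length at most $l$ uses a switch, even when all switches are present. □

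### 3.3 Case with $l\in\{2,3\}$

Here $b=l$, and the route through two switches and $z_0$ would be too long. We let the counting nodes themselves be switches.

**Construction IV** ($l\in\{2,3\}$, $t\ge6$). The hubs are $z_1,\dots,z_s$, with $s=t-3$. Put

$$L=\{a\in\{1,\dots,l\}^s:a_1=1,\ a_2=l\},\qquad a^*_j=l+1-a_j,\qquad L^*=\{a^*:a\in L\}.$$

Then $r=b^{t-5}$, and every type has a coordinate equal to 1. Each gadget is built as follows.

* A counting node of type $a$ is adjacent to the hubs $z_j$ with $a_j=1$.
* If $l=3$, the site of type $a$ has one *port*, a new node adjacent to the whole site and to the hubs $z_j$ with $a_j\le2$.
* There are as many *spacers* as counting nodes, each adjacent to all hubs.
* The switches are the spacers and counting nodes in alternating order. The first is a spacer, and the counting nodes appear site by site.

**Lemma 5:** Construction IV has tree-width at most $t$. In $G-S_x$:

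(i) surviving counting nodes of types $a,a'$ in different gadgets are close exactly when $a_j+a'_j\le l$ for some $j$;

(ii) removing the heavy nodes changes no distance between light nodes;

(iii) the number of close pairs containing a heavy node does not depend on $x$.

*Proof.* For each link, take a bag containing the hubs, $\sigma_1$, the link and, if $l=3$, the port of its counting node. These bags form a path and have at most $s+4=t+1$ nodes. Complete the decomposition as in Lemma 4.

A surviving counting node $u$ of type $a$ satisfies $\min\{d(u,z_j),l\}=a_j$, and every path between gadgets meets a hub. This gives (i). The two neighbours of a heavy node are adjacent to a common hub, which gives (ii).

For (iii), heavy pairs are covered by Lemma 3. Heavy nodes of gadgets with $x_i=0$ are isolated. Any other heavy node is close to its two switches and to all hubs. If $l=3$, it is also close to all surviving switches and all ports. If it is adjacent to $\sigma_1$, it is also close to the $l-1$ inner nodes of that counterweight's leg. It is close to no other light node, so the total is the same for all balanced $x$. □

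## 4 Complexity lower bounds

Fix $l$, $t$ and one of the constructions.

### 4.1 Objective value of canonical solutions

Write $p^i=(p^i_a)_{a\in L\cup L^*}$. Let $n_1=n_0-\sum_iy_i$, so that $n_1=\mathcal O(m\sum_ap^1_a)$.

**Lemma 6:** For balanced $x$,

$$\Phi(S_x)=C+\sum_i\big(W\lambda(p^i)+\kappa_i+y_i\big)x_i+\sum_{i<j}x_ix_j\,(p^i)^{\mathsf T}Ap^j, \tag{6}$$

where $C$ does not depend on $x$ and the following properties hold.

* The integer linear form $\lambda$ and the symmetric integer matrix $A$ depend only on $l,t,m$ and the construction. Their coefficients are $\mathcal O(m)$ and $\mathcal O(1)$ respectively.
* The integers $\kappa_i$ have absolute value $\mathcal O(n_1^2)$ and do not depend on $W$ or on the $y_j$.
* The $L\times L$ block of $A$ is zero. After reordering, its $L\times L^*$ block is triangular with diagonal entries $\pm1$.

Moreover, $\lambda$, $A$ and the $\kappa_i$ are computable in time $\mathcal O(n_1^3)$.

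*Proof.* A counterweight node is close only to the rest of its counterweight, to the inner nodes of its leg, and to its switch if that survives. These pairs contribute a constant plus $\sum_iy_ix_i$. Counterweight nodes are leaves, so we may now remove them. In Construction IV we also remove the heavy nodes, by Lemma 5.

Partition the remaining non-hub nodes of each gadget into *classes*. Each site and each remaining bundle is a class. In Construction IV, the spacers other than $\sigma_1$ form a class. All other classes are singletons. The nodes of a class have the same neighbours, and $S_x$ contains all or none of them.

Keeping one node per class therefore preserves distances between different classes and hubs, for every $x$. The resulting graph $G^\circ$ has $\mathcal O(m)$ nodes and does not depend on the class sizes. Every permutation of its gadgets is an automorphism, and any two balanced vectors differ by a permutation. Consequently, whether two nodes are close depends only on their classes, on whether they belong to the same gadget, and on the values $x_i$ of their gadgets. This also holds for pairs containing hubs. It holds within a class too, where two surviving nodes are close exactly when they have a surviving neighbour.

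Classes other than sites have the same size in all gadgets. Pairs without a counting node thus contribute a constant.

Consider a counting node of type $a$ in gadget $i$. The number of bundles close to it is a function $\nu_a(x_i)=\mathcal O(m)$ determined by $G^\circ$. These pairs give a constant plus the terms $W\lambda(p^i)x_i$, with

$$\lambda(p)=\sum_a\big(\nu_a(1)-\nu_a(0)\big)p_a.$$

The number of light nodes close to it, excluding counting nodes of other gadgets, also depends on $x$ only through $x_i$. These pairs contribute only to $C$ and $\kappa_i$.

Finally, let $\chi_{aa'}(x_i,x_j)\in\{0,1\}$ indicate that counting nodes of types $a,a'$ in different gadgets $i,j$ survive and are close. This function is affine apart from a term $A_{aa'}x_ix_j$, where

$$A_{aa'}=\chi_{aa'}(1,1)-\chi_{aa'}(1,0)-\chi_{aa'}(0,1)+\chi_{aa'}(0,0).$$

This proves (6), with $A$ symmetric. Only pairs among the $n_1$ remaining light nodes contribute to $\kappa_i$, which gives its bound. All coefficients are obtained from the class sizes and the distances in $G^\circ-S_x$ for one balanced $x$.

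In Constructions I–III, Lemma 4 shows that $A$ vanishes on $L\times L$. For $a,a'\in L$, it gives $A_{a,(a')^*}=1$ if $a_0\le a'_0$ and $a_j\ge a'_j$ for all $j\ge1$, and $0$ otherwise. This is the incidence matrix of a partial order, so it is triangular with unit diagonal in a suitable ordering.

In Construction IV, subtract 1 from every entry of $A$. This changes only $C$, because $x$ is balanced and the vectors $p^i$ have equal sums. By Lemma 5, $A$ now vanishes on $L\times L$, while $A_{a,(a')^*}$ is $-1$ if $a\ge a'$ coordinatewise and $0$ otherwise. □

### 4.2 Reduction from a vector sum problem

By the Sparsification Lemma [13], ETH implies that there is $\varepsilon>0$ such that 3-SAT has no deterministic $\mathcal O(2^{\varepsilon\nu})$ algorithm, where $\nu$ is the number of variables plus clauses.

In the *Balanced Vector Sum* problem $\mathrm{BVS}_d$, we are given $u^1,\dots,u^m,\tau\in\mathbb Z^d$, with $m\ge4$ even. The question is whether $\sum_ix_iu^i=\tau$ for some balanced $x$. Let $B$ be $m$ plus the largest absolute value of an input coordinate. The next lemma is a standard consequence of the textbook Subset Sum reduction (see [6]).

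**Lemma 7:** Under ETH, there is $\eta>0$ such that for no $d\ge1$ can $\mathrm{BVS}_d$ be solved in time $\mathcal O(B^{\eta d})$.

*Proof.* Use one digit for each variable and each clause. Each literal gives a string with a 1 at its variable and at the clauses containing it. Each clause gives two strings with a single 1 at that clause. The target has digit 1 at variables and 3 at clauses. Some subset of these $2\nu$ strings sums to the target exactly when the formula is satisfiable.

Every column sums to at most 5. Cut the digits into $d$ blocks of length at most $\lceil\nu/d\rceil$ and read each block in base 6, so that no carries occur. Add $2\nu$ zero vectors, which allows any solution to be completed to a balanced one. For fixed $d$ we get $B=\mathcal O(6^{\nu/d})$. Any $\eta>0$ with $6^\eta<2^\varepsilon$ therefore works. □

**Proposition 2:** Under ETH, there is an absolute constant $c_0>0$ such that an $\mathcal O(n^\gamma)$ algorithm, $\gamma\ge1$, for the instances of any one of Constructions I–IV must have $\gamma\ge c_0r$.

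*Proof.* We may assume $r\ge3$. Take an instance of $\mathrm{BVS}_d$ with $d=r-2$. Compute $A$ and $\lambda$ for its value of $m$; they do not depend on the site sizes, which we have yet to choose. Write

$$A=\begin{pmatrix}0&A_1\\A_1^{\mathsf T}&A_2\end{pmatrix},\qquad Q(v)=v^{\mathsf T}Av.$$

By Lemma 6, $A_1^{-1}$ is an integer matrix with entries $\mathcal O(1)$. For $w\in\mathbb Z^r$, define

$$v(w)=\begin{pmatrix}(A_1^{\mathsf T})^{-1}(I-A_2)w\\2w\end{pmatrix}.$$

Then $Q(v(w))=4w^{\mathsf T}(I-A_2)w+4w^{\mathsf T}A_2w=4\|w\|^2$.

The conditions $\sum_av(w)_a=0$ and $\lambda(v(w))=0$ are two linear equations in $w$, with coefficients $\mathcal O(1)$ and $\mathcal O(m)$ respectively. By Cramer's rule they have $d$ linearly independent integer solutions with entries $\mathcal O(m)$. Let the corresponding vectors $2v(w)$ be the columns of a matrix $\Psi$. Its entries are even and $\mathcal O(m)$, and

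$$Q(\Psi u)>0\qquad\text{for all }u\in\mathbb Z^d\setminus\{0\}. \tag{7}$$

Choose an even integer $\pi=\mathcal O(B^2)$ such that all the site sizes

$$p^i=\pi\mathbf 1+\Psi u^i$$

are positive. The vectors $p^i$ have equal sums and equal values of $\lambda$. Put

$$\bar p=\tfrac m2\pi\mathbf 1+\Psi\tau,\qquad y_i=y+\tfrac12Q(p^i)-\bar p^{\mathsf T}Ap^i-\kappa_i,$$

where $y$ is the least integer making every $y_i$ positive. The $y_i$ are integers because the entries of $p^i$ are even. These choices determine $n_0$, then $W$, and so the whole graph.

The terms $W\lambda(p^i)$ and $y$ in (6) contribute a constant over balanced vectors. Using $x_i^2=x_i$ and $\sum_ix_ip^i-\bar p=\Psi(\sum_ix_iu^i-\tau)$, we obtain

$$\Phi(S_x)=C'+\tfrac12\,Q\Big(\Psi\Big(\sum_ix_iu^i-\tau\Big)\Big). \tag{8}$$

The constant $C'$ is found by evaluating one canonical solution. By Lemma 3, (7) and (8), the optimum equals $C'$ exactly when the $\mathrm{BVS}_d$ instance is a "Yes" instance.

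We have successively

$$n_1=\mathcal O(B^3),\quad y_i=\mathcal O(B^6),\quad n_0=\mathcal O(B^7),\quad W=\mathcal O(B^{14}),\quad n\le n_0+4n_1W=\mathcal O(B^{17}).$$

These exponents do not depend on $l$ or $t$. The graph and $C'$ are computed in time $\mathcal O(B^{51})$, so the assumed algorithm solves $\mathrm{BVS}_d$ in time $\mathcal O(B^{51\gamma})$. Lemma 7 gives $51\gamma>\eta(r-2)\ge\eta r/3$. We can take $c_0=\min\{1/2,\eta/153\}$. □

### 4.3 Results

**Theorem 1:** Under ETH, there is an absolute constant $c>0$ such that, for all $l\ge2$ and $t\ge1$,

$$c\,b^t\le e_1(l,t)\le e(l,t)\le20\,t\,b^t.$$

Moreover, for each fixed $l\ge2$, both $e_1(l,t)$ and $e(l,t)$ are $\Theta(tb^t)$ if $l\equiv1\pmod4$ and $\Theta(b^t)$ otherwise, with constants depending on $l$. The upper bounds do not require ETH.

*Proof.* The upper bounds are Proposition 1. For the lower bounds we apply Proposition 2.

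If $l\ge20$, Construction I has $r\ge b^t/8$. If $l<20$, then $b\le11$. For $t\ge6$, Construction II or IV then has $r\ge b^{t-5}\ge b^t/11^5$. For $t\le5$, we have $e_1(l,t)\ge1\ge b^t/11^5$. Hence $c=c_0/11^5$ works.

If $l\equiv1\pmod4$, Construction III gives $e_1(l,t)\ge c_0(t-4)b^{t-5}$ for all $t\ge6$. □

**Corollary 1:** Under ETH, there is no function $g$ for which problem (1) with unit cancellation costs can be solved

(i) in time $g(l)\,n^{o(l)}$ over trees with unit edge weights; or

(ii) in time $g(l)\,n^{o(l^2)}$ over two-terminal series-parallel graphs with edge weights in $\{1,l+1\}$.

*Proof.* Since $b>l/2$, part (i) is Theorem 1 with $t=1$.

For (ii), use Construction I with $t=2$. Complete the graph to a 2-tree, which takes linear time, and give the new edges weight $l+1$. No objective value changes. A 2-tree is two-terminal series-parallel, because it is built from one edge by repeatedly placing a two-edge path in parallel with an existing edge. Proposition 2 now applies with $r\ge l^2/32$. □

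Table 1 summarises the results.

| Graph class | Threshold | Exponent in [2] | Optimal exponent under ETH |
|---|---|---|---|
| Trees | $l$ | $2l+7$ | $\Theta(l)$ |
| Series-parallel | $l$ | $2(l+2)(2l+3)+4$ | $\Theta(l^2)$ |
| Fixed tree-width $t$ | $l$ | – | $\Theta(l^t)$ |
| Tree-width $t$ | $2$ | – | $\Theta(2^t)$ |
| Tree-width $t$ | $3$ or $4$ | – | $\Theta(3^t)$ |
| Tree-width $t$ | $5$ | – | $\Theta(t\,3^t)$ |
| Tree-width $t$ | $6$ | – | $\Theta(4^t)$ |
| Tree-width $t$ | $7$ or $8$ | – | $\Theta(5^t)$ |
| Tree-width $t$ | $9$ | – | $\Theta(t\,5^t)$ |

Table 1: Exponent of $n$ for the D-CNP with *Class 1* distance function, unit pair weights and positive integer edge weights and cancellation costs.

## 5 Conclusions

Under ETH, we have determined the running-time exponent of the threshold D-CNP with unit pair weights up to a constant factor, whenever either the threshold $l\ge2$ or the tree-width is fixed. In particular, the exponents of [2] for trees and series-parallel graphs can be improved by constant factors at most.

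The base $b$ reflects a trade-off. A node near a separator has few possible profiles because of the triangle inequality, while for nodes far from it the threshold distinguishes few distances. The two effects balance at distance about $l/4$, and the hard instances attain this balance.

When $l$ and $t$ grow together, our general bounds differ by a factor $\mathcal O(t)$. Under ETH neither can be improved uniformly by more than a constant factor, since $l=2$ attains the lower one and $l=5$ the upper one. The exact joint dependence remains open, as do the leading constants for trees and series-parallel graphs.
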